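# The Hölder exponent of regular Kohonen limits on flat manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alder, Togneri, Lai and Attikiouzel argue that when Kohonen's algorithm, acting on a $k$-cube, converges to a smooth map, that map is an immersion. In this paper we determine how smooth such a limit can be. We take uniform data on a flat $k$-manifold, $k\ge2$, a gain proportional to $r^{-\alpha}$ and a neighbourhood width proportional to $r^{-\beta}$, where $3/5<\alpha\le1$ and $0<\beta\le1/k$. We consider regular points, near which the process converges in $C^1$ to a local diffeomorphism. With probability 1, the limit has the same explicit Hölder exponent at all of them. The exponent is finite exactly when $\alpha+(k+2)\beta>1$, and for these schedules an example on the torus shows that it is attained.

## 0. Introduction

Two things are asked of a chart on a manifold: that it should be locally 1–1, and that it should be smooth. The first allows it to serve as a system of co-ordinates. The second decides how accurately it can be interpolated from a grid. When the chart is the limit of a random process, neither is automatic.

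Alder, Togneri, Lai and Attikiouzel [1] took up the first question for the algorithm of Kohonen [2]. They replaced the grid by the unit cube $\mathbb I^k$, smoothed the law of motion with a collar, and let the neighbourhood shrink to nothing. Their Proposition states that if the data are uniform and the process converges from an embedding to a non-constant *smooth* map into the manifold, then with probability 1 that map is an immersion. Every iterate is smooth, so one might hope to improve this by making smoothness of the limit part of the conclusion.

We shall show how far such an improvement can go, for flat manifolds and the power-law schedules of the abstract. Unless the neighbourhood shrinks slowly enough, sampling noise is frozen into the map at every scale. The limit then has only finitely many derivatives at each regular point, and we find the number exactly. For these schedules, convergence in $C^1$ to a smooth immersion has probability zero, whatever the initial map.

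## 1. The continuous algorithm: overview

Let $k\ge2$, and let $M\subset\mathbb R^k$ be the closure of a bounded open set whose boundary has measure zero. The attractors $a_r$ are independent and uniform on $M$. We start at some time $R\ge1$ from any smooth map $f_R:\mathbb I^k\to\mathbb R^k$. The *winner* $y_r$ is a point minimising $|f_r(y)-a_r|$. If there are finitely many such points, one is chosen uniformly; otherwise any measurable rule will do. The law of motion is

$$f_{r+1}(x)=f_r(x)+A_r\,h\Big(\frac{x-y_r}{W_r}\Big)\big(a_r-f_r(x)\big).\tag{1}$$

The function $h:\mathbb R^k\to[0,1]$ is smooth, even, not identically zero and supported in the unit ball, and the sets $\{h>t\}$ are convex. A ball or a box with a suitable collar is an example. The schedule is $A_r=A_1r^{-\alpha}$, $W_r=W_1r^{-\beta}$, with $0<A_1\le1$, $0<W_1<1/2$ and

$$3/5<\alpha\le1,\qquad 0<\beta\le1/k.\tag{2}$$

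In the *periodic version*, both the grid and $M$ are the torus $\mathbb R^k/\mathbb Z^k$. Then $f_r$ is a map of $\mathbb R^k$ with $f_r-\mathrm{id}$ periodic, and each move is repeated periodically.

Most of the existing theory concerns a finite grid, where differentiability is not at issue. Ordering and convergence in one dimension were proved by Cottrell and Fort [3]. The survey [4] describes the later extensions and notes that they keep the neighbourhood fixed. In higher dimensions, Fort and Pagès [5] showed that order can be lost, and Yin and Allinson [6] studied the Gaussian behaviour and convergence of the weights.

The work closest to ours is that of Ritter and Schulten [7]. Using a Fokker–Planck approximation with a fixed neighbourhood, they resolved the fluctuations about an ordered state into Fourier modes, and obtained the conditions $A_r\to0$, $\sum A_r=\infty$ for convergence. The linearisation used below is essentially theirs. We know of no earlier determination of the regularity of the limit when the neighbourhood shrinks.

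## 2. Features of the shrinking schedule

Put $\gamma=\alpha+(k+2)\beta-1$, so that $\sum A_rW_r^{k+2}$ converges exactly when $\gamma>0$. The following account is heuristic and is not used in the proof.

A ripple of frequency $\lambda\le1/W_r$ relaxes by a fraction of about $A_rW_r^{k+2}\lambda^2$ at each step. Against this, the randomness of the attractors maintains such ripples at a height of about $(A_rW_r^{k+2}\lambda^k)^{1/2}$. If $\gamma>0$, the total relaxation still available after time $r$ is about $r^{-\gamma}\lambda^2$. The ripple therefore freezes at time $\lambda^{2/\gamma}$, much as in Zurek's freeze-out argument [8].

If $\gamma\ge2\beta$ there is hardly any relaxation, and the ripple keeps the height it acquired when $W_r$ was about $1/\lambda$. In either case the final height is $\lambda^{-s_*}$, where

$$s_*=\begin{cases}\infty,&\gamma\le0,\\[2pt] 1-\dfrac k2+\dfrac1\gamma,&0<\gamma<2\beta,\\[6pt] 1+\dfrac k2+\dfrac{2\alpha-1}{2\beta},&\gamma\ge2\beta.\end{cases}$$

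For a two-dimensional grid with $\alpha=2/3$, the values $\beta=1/12,\ 1/8,\ 1/2$ give $s_*=\infty,\ 6,\ 7/3$.

The difficulty is that the law of the winner depends on the Jacobian of the current map. Fine ripples therefore interact and drive coarse ones, and might either swamp or cancel the frozen noise. We control this with Bony's splitting of a product by frequencies [9], and we localise with weights like those of the interior Schauder estimates [10].

## 3. A smoothness theorem

Call a grid point $x$ *regular* for a given run if:

1. $f_r$ converges uniformly to a map $f$, and $f(x)$ is interior to $M$;
2. every $x'\in f^{-1}(f(x))$ is interior to the grid, has a neighbourhood on which $f_r\to f$ in $C^1$, and has $\det Df(x')\ne0$.

The regular points form an open set. The map may overlap itself, and may have folds elsewhere. We write $C^s$ for the Hölder classes.

**Proposition.** *Suppose that the schedule satisfies (2). With probability 1, on the cube or in the periodic version, the following hold at every regular point $x$.*

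*(a) For every $s<s_*$, the limit $f$ is $C^s$ near $x$.*

*(b) For every $s>s_*$, the limit $f$ is $C^s$ on no neighbourhood of $x$.*

*Moreover:*

*(c) In the periodic version with $\gamma>0$ and $f_R=\mathrm{id}$, the probability that every point is regular tends to 1 as $R\to\infty$.*

**Proof.** Steps 1–4 lead to a single inequality for the height of the ripples. Steps 5 and 6 deduce (c) and (a), and Step 7 proves (b).

***Step 1. Patches.*** Let $\varepsilon>0$ be small. A *patch* consists of a ball $B$ of radius $\rho_0$ with $3B$ inside the grid, an invertible affine map $L$, an integer $n_*$ and a starting time, all given by rational data. We call the starting time $R$ again, and take it large; in particular $W_R<\rho_0$.

A time $j$ is *good* if
$$|L^{-1}f_j-\mathrm{id}|\le\varepsilon\rho_0,\qquad |D(L^{-1}f_j)-I|\le\varepsilon\qquad\text{on }3B,$$
and every point of $f_j(3B)$ lies in $M$ and has exactly $n_*$ preimages under $f_j$. Let $T$ be the first time $j\ge R$ which is not good.

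If $x$ is regular, $f(x)$ has finitely many preimages, since they are isolated. For large $j$, the map $f_j$ is 1–1 on a fixed ball about each of them, and the image of each ball contains a fixed neighbourhood of $f(x)$. Off these balls $f_j$ stays away from $f(x)$. Hence $x$ lies in arbitrarily small balls $B$ belonging to patches with $T=\infty$.

There are countably many patches, so we may work in one. The number $p=|\det L|/(n_*\operatorname{vol}M)$ can be kept near a value determined by $x$, so we may fix a bound on $p+1/p$ before choosing $\varepsilon$.

Constants $C,c>0$, and those implied by $\lesssim$ and $\asymp$, depend only on this bound, on $k$, $h$, the schedule and the exponents we fix. Constants $C'$, and the meaning of "large $\lambda$", may also depend on the patch and the run.

Put $u_j=\chi\,(L^{-1}f_j-\mathrm{id})$ and $\varphi_j=\mathrm{id}+u_j$, where $\chi$ is a smooth cutoff equal to 1 on $2B$ and supported in $3B$, with $|\nabla\chi|\le2/\rho_0$. At a good time $\|u_j\|_{C^1}\lesssim\varepsilon$. A winner in $2B$ satisfies $f_j(y_j)=a_j$, because $f_j$ is open there. Its conditional density on $2B$ is therefore $pJ$, where $J=\det D\varphi_j$. For $x\in B$,
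$$u_{j+1}(x)-u_j(x)=A_jh\big((x-y_j)/W_j\big)\big(\varphi_j(y_j)-\varphi_j(x)\big).$$

Write $J=1+\operatorname{div}u+Q$, so that $Q$ is the sum of the principal minors of $Du$ of order at least 2. Since $h$ is even, the conditional mean of the step is $t_j(-\mathcal L_ju_j+\mathcal N_j(u_j))$, where $t_j=pA_jW_j^k$. The linear operator $\mathcal L_j$ has symbol $\Lambda(W_j\xi)$, with
$$\Lambda(\zeta)v=(\hat h(0)-\hat h(\zeta))v-(\zeta\cdot v)\nabla\hat h(\zeta),\qquad \hat h(\zeta)=\int h(z)e^{i\zeta\cdot z}dz,$$
and, with $W=W_j$,
$$\mathcal N_j(u)(x)=\int h(z)\Big[Wz\,Q(x+Wz)+\big(u(x+Wz)-u(x)\big)(J-1)(x+Wz)\Big]dz.$$

***Step 2. Frequencies and damping.*** Frequencies $\lambda,\lambda'$ run through $1,2,4,\dots$. Let $S_\lambda$ be the usual smooth Fourier cutoff, equal to 1 for $|\xi|\le\lambda$ and to 0 for $|\xi|\ge2\lambda$. Put $P_\lambda=S_\lambda-S_{\lambda/2}$, with $S_\lambda=0$ for $\lambda<1$.

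Fix a large integer $N$. Since $0\le A_jh\le1$, differentiating (1) gives
$$\|D^if_{j+1}\|_\infty\le\|D^if_j\|_\infty+C'W_j^{-i}(1+\|f_j-\mathrm{id}\|_{C^{i-1}}).$$
Also $\|f_j-\mathrm{id}\|_\infty$ grows at most linearly. By induction, $\|u_j\|_{C^{N+1}}\le C'j^K$ for some $K\ge1$ depending only on $N$. With $n_0=\max(R,\lceil\lambda^{1/K}\rceil)$, it follows that

$$\|P_\lambda u_j\|_\infty\le C'\lambda^{-N}\qquad(R\le j\le n_0).\tag{3}$$

Let $\rho(x)$ be the distance from $x$ to the complement of $B$, and let $w=W_j+1/\lambda$. Fix $m\ge NK/\beta$, so that $w^m\lesssim\lambda^{-N}$ for $j\ge n_0$. Define
$$\|v\|_{j,\lambda}=\sup_x(\rho(x)+w)^m|v(x)|,\qquad b_j(\lambda)=\|P_\lambda u_j\|_{j,\lambda}.$$
The weight decreases with $j$, and between $x$ and $x'$ it changes by a factor of at most $(1+|x-x'|/w)^m$. So convolution with a kernel that decays rapidly on a scale at most $w$ obeys the same bounds in this norm as in the supremum norm. In particular, Bernstein's inequality holds. Set
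$$\mu_j(\lambda)=\min(W_j^2\lambda^2,1),\qquad d_j=A_jW_j^k\mu_j(\lambda),\qquad\Delta(j,r)=\sum_{j\le i<r}d_i.$$

Let $U_{j,r}=(I-t_{r-1}\mathcal L_{r-1})\cdots(I-t_j\mathcal L_j)$. We claim that on functions with spectrum in $\lambda/2\le|\xi|\le2\lambda$, and in each norm $\|\cdot\|_{i,\lambda}$,

$$\|\mathcal L_j\|\lesssim\mu_j(\lambda),\qquad\|U_{j,r}\|\lesssim e^{-c\Delta(j,r)}.\tag{4}$$

Let $e=\zeta/|\zeta|$, and let $h_e$ be the marginal of $h$ in the direction $e$. By Brunn's theorem, the parallel sections of a symmetric convex body shrink away from the centre, so $-th_e'(t)\ge0$. Integration by parts gives
$$e\cdot\Lambda(\zeta)v=(e\cdot v)\int(-th_e'(t))(1-\cos|\zeta|t)\,dt.$$
This integral and $\hat h(0)-\hat h(\zeta)$ are both comparable to $\min(|\zeta|^2,1)$, and $|\zeta||\nabla\hat h(\zeta)|$ is at most a constant times that quantity. Hence, for the inner product with squared norm $|v|^2+C_1|e\cdot v|^2$ and $C_1$ large,
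$$\operatorname{Re}\langle\Lambda(\zeta)v,v\rangle\gtrsim\min(|\zeta|^2,1)\,|v|^2.$$

For fixed $\xi$ this norm does not depend on $j$. The $t_j$ are small, so the symbol of $U_{j,r}$ is $O(e^{-c\Delta})$. The $i$th derivatives of $\Lambda(W_j\xi)$ are $O(\mu_j\lambda^{-i})$, so those of the symbol of $U_{j,r}$ are $O(\lambda^{-i}(1+\Delta)^ie^{-c\Delta})$. Fourier inversion gives (4).

***Step 3. The non-linear term.*** For large $\lambda$, let $\chi_\lambda$ be a cutoff which is 0 where $\rho\le1/\lambda$ and 1 where $\rho\ge2/\lambda$, with $i$th derivatives $O(\lambda^i)$. Put $v_j=P_\lambda(\chi_\lambda u_j)$. For $n_0\le j\le T$ we have $\|v_j-P_\lambda u_j\|_{j,\lambda}\lesssim w^m\lesssim\lambda^{-N}$. For $n_0\le j<T$,

$$v_{j+1}=(I-t_j\mathcal L_j)v_j+t_jg_j+z_j,\tag{5}$$

where $z_j$ is a martingale difference and $g_j=P_\lambda\big(\chi_\lambda\mathcal N_j(u_j)+[\mathcal L_j,\chi_\lambda]u_j\big)$. We claim that

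$$\|g_j\|_{j,\lambda}\lesssim\mu_j(\lambda)\big(\varepsilon\tilde b_j+\lambda^{-N}\big)+H_j,\tag{6}$$

where
$$\tilde b_j=\max_{\lambda/C\le\lambda'\le C\lambda}b_j(\lambda'),\qquad H_j=\sum_{\lambda'>\lambda}\mu_j(\lambda')\,\varepsilon_j(\lambda')\,b_j(\lambda'),$$
and $\varepsilon_j(\lambda')=\max_{c\lambda'\le\lambda''\le\lambda'}\|DP_{\lambda''}u_j\|_\infty\lesssim\varepsilon$. The term $H_j$ measures the effect of fine ripples on coarse ones.

We drop the index $j$. The operator $\mathcal L$ is a constant minus convolution with an even kernel of radius $W$. By Taylor's formula the commutator term is $O(\mu(\lambda))$. It is supported where $\rho\lesssim w$, so it contributes $O(\mu(\lambda)w^m)$.

Next, $\mathcal N$ is a sum of multilinear forms $F$ of degrees $2,\dots,k+1$, each row of a minor counting as one argument. Suppose that all the arguments have spectrum in $|\xi|\le2\lambda'$. Call any one of them $v$ and the others $u_l$. Then

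$$\|F\|_{j,\lambda'}\lesssim\mu(\lambda')\,\|v\|_{j,\lambda'}\prod_l\|Du_l\|_\infty.\tag{7}$$

If $W\lambda'\le1$, expand in $Wz$. The first-order term vanishes because $h$ is even, and Bernstein's inequality bounds the remainder. If $W\lambda'>1$ and $v$ is not in the minor, (7) is immediate. If $v$ is in the minor, write the minor as the divergence of a component of $v$ times its cofactors, and integrate by parts in $z$.

Now write $\mathcal N(u)=\sum_{\lambda'}[\mathcal N(S_{\lambda'}u)-\mathcal N(S_{\lambda'/2}u)]$. The term with index $\lambda'$ is a sum of forms with one argument $P_{\lambda'}u$. Its spectrum lies in $|\xi|\lesssim\lambda'$, and by (7) without weights its supremum is $O(\mu(\lambda')/\lambda')$. There are three cases.

- If $\lambda'<\lambda/C$, then $P_\lambda$ annihilates the term. We may replace $\chi_\lambda$ by $\chi_\lambda-1$, and the total contribution is $O(\mu(\lambda)w^m)$.
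- If $\lambda/C\le\lambda'\le C\lambda$, then (7) gives $O(\varepsilon\mu(\lambda)\tilde b)$.
- If $\lambda'>C\lambda$, split each of the other arguments at frequency $c\lambda'$. The forms containing a high part are bounded through (7) by the corresponding term of $H$, since the weights for $\lambda$ and $\lambda'$ are comparable on the support of $\chi_\lambda$. The remaining forms have spectrum in $|\xi|\ge\lambda'/4$. In them we may replace $\chi_\lambda$ by $(I-S_{c\lambda'})\chi_\lambda$, whose weighted norm is $O(w^m(\lambda/\lambda')^2)$. They contribute $O(\mu(\lambda)w^m)$ in all.

This proves (6).

***Step 4. The noise.*** The difference $z_j(x)$ is $\Gamma_j(x,y_j)$ minus its conditional mean, where
$$\Gamma_j(\cdot,y)=A_jP_\lambda\big[\chi_\lambda\,h((\cdot-y)/W_j)\,(\varphi_j(y)-\varphi_j(\cdot))\big].$$
Let $q_j$ be the least number such that, for all $x$ and $y$,
$$(\rho(x)+w)^m|\Gamma_j(x,y)|\le A_jq_j(1+|x-y|/w)^{-k}.$$
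It is known before $a_j$ is drawn. For $n_0\le j<T$, with $W=W_j$,

$$W\lambda\le1:\qquad q_j\lesssim W(W\lambda)^k,\qquad q_j\lesssim W(W\lambda)^{k+1}(1+\|u_j\|_{C^2});\tag{8}$$

$$W\lambda>1:\qquad q_j\lesssim W,\qquad q_j\lesssim W(W\lambda)^{-N}+\sum_{\lambda'\ge\lambda/8}b_j(\lambda')+\lambda^{-N}.\tag{9}$$

The first bound in each line holds because the bracket is $O(W)$ and is supported within $W$ of $y$. The second bound in (8) follows from Taylor's formula and $\int h(z)z\,dz=0$.

For the second bound in (9), remove $\chi_\lambda$ at a cost $O(w^m)$, and split $u_j(\cdot)$ into $S_{\lambda/16}u_j$ and a remainder. The remainder gives the sum. In the other part only the frequencies of $h((\cdot-y)/W)$ above $\lambda/16$ survive $P_\lambda$, and these give the first term.

Put
$$l_j=\min(j,1/d_j),\qquad\nu_j=A_jq_j(l_jw^k)^{1/2}.$$
Let $\delta>0$. Almost surely, for all but finitely many pairs $(n,\lambda)$ with $n\ge n_0$,

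$$\Big\|\sum_{n\le j<n'}z_j\Big\|_{n,\lambda}\le(n\lambda)^\delta\max_{n\le j<n'}\nu_j+(n\lambda)^{-N}\quad\text{whenever }n<n'\le\min(n+l_n,T).\tag{10}$$

To see this we use Freedman's inequality [11]. If real martingale differences are bounded by $b$ and their conditional variances sum to at most $V$, then the probability that some partial sum exceeds $t$ in modulus is at most $2\exp(-t^2/(2V+2bt))$.

Fix $x$ and a dyadic number $q$, and retain only the differences with $q_j\le q$ and $j<T$. After weighting, they are $O(A_nq)$ and have conditional variance $O(A_n^2q^2w^k)$. Since $k\beta\le1$, we have $l_nw^k\gtrsim1$. A partial sum therefore exceeds $c(n\lambda)^\delta A_nq(l_nw^k)^{1/2}$ with probability at most $C\exp(-c(n\lambda)^\delta)$.

The gradient of $z_j$ is $O(\lambda)$, and $z_j$ decays away from $B$. So, up to the error $(n\lambda)^{-N}$, only polynomially many $x$ and $q$ need be examined. The Borel–Cantelli lemma gives (10). The same estimate shows that the probability of any exception tends to 0 as $R\to\infty$.

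Now solve (5) from time $n_0$, using (3), (4) and (6). For the noise, cut time into consecutive blocks $[n,n+\lfloor l_n\rfloor)$ and sum by parts on each. By (4), the norm and the total variation of $j\mapsto U_{j+1,r}$ on such a block are $O(e^{-c\Delta(n,r)})$. Each complete block either doubles $n$ or has $\Delta\gtrsim1$, so the sum of $n^{-\delta}e^{-c\Delta(n,r)}$ over the blocks is bounded.

After renaming $\delta$ and $c$ we obtain, for large $\lambda$ and $R\le r\le T$,

$$b_r(\lambda)\le C\!\!\sum_{n_0\le j<r}\!\!e^{-c\Delta(j,r)}\big(\varepsilon d_j\tilde b_j+A_jW_j^kH_j\big)+C\!\max_{n_0\le j<r}\!e^{-c\Delta(j,r)}(j\lambda)^\delta\nu_j+C'\lambda^{-N}.\tag{11}$$

We shall use this together with $\sum_jd_je^{-c\Delta(j,r)}\lesssim1$.

***Step 5. A bound uniform in time, and the proof of (c).*** Put
$$s_1=1+\frac{\max(\alpha,\,2\alpha+k\beta-1)}{2\beta}.$$
Then $s_1>2$, because $k\ge2$ and $\alpha>1/2$. Fix $2<s<s_1$ and $N>s_1+1$. Let $X$ be the supremum of $\lambda^sb_j(\lambda)$ over all $\lambda$ and all $j\le T$ up to some finite horizon. It is finite, since the iterates are smooth. As $s>2$, we have $H_j\lesssim\varepsilon X\mu_j(\lambda)\lambda^{-s}$.

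If $W_j\lambda\le1$, then (8) gives
$$\nu_j^2\lesssim\min\big(jA_j^2W_j^{2k+2}\lambda^k,\ A_jW_j^k\lambda^{k-2}\big).$$
Both entries are negative powers of $j$, and when $W_j\lambda=1$ the minimum is comparable to $\lambda^{-2s_1}$.

If $W_j\lambda>1$, then $\lambda^{1/K}\le j\lesssim\lambda^{1/\beta}$ and $A_j(l_jw^k)^{1/2}\asymp W_j^{s_1-1}$. So (9) gives
$$\nu_j\lesssim\lambda^{-s_1}+W_j^{s_1-1}(1+X)\lambda^{-s}.$$

In both cases $\nu_j\lesssim(j\lambda)^{-2\delta}(1+X)\lambda^{-s}$ if $\delta$ is small. Hence (11) becomes

$$\lambda^sb_r(\lambda)\le C\varepsilon X+C(R\lambda)^{-\delta}(1+X)+C'\lambda^{s-N}.\tag{12}$$

Choose $\varepsilon$ with $C\varepsilon\le1/4$, and use $b_r\lesssim1$ for the finitely many $\lambda$ which are not large. Then $X\le X/2+C'$, with $C'$ independent of the horizon. Thus *near every regular point the $f_j$ are bounded in $C^s$, for each $s<s_1$.* If $\gamma\ge2\beta$ then $s_1=s_*$, and (a) is proved.

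For (c), apply Steps 2–5 to $u_j=f_j-\mathrm{id}$ on the whole torus, with no cutoffs and no weight. Call $j$ good if $\|Du_j\|_\infty\le\varepsilon$. We omit the mean of $u_j$ from $X$, since neither $\mathcal N_j$ nor $\Gamma_j$ depends on it.

Outside an event whose probability tends to 0 as $R\to\infty$, (10) has no exceptions and (12) holds for all $\lambda$. The last term of (12) now has only two sources. One is the errors $(n\lambda)^{-N}$ with $n\ge R$. The other is (3), whose constant is independent of $R$ and whose left side vanishes unless $\lambda>R^K$. So this term is uniformly $o(1)$, and $X=o(1)$. For large $R$ we get $\|Du_j\|_\infty\lesssim X=o(1)$ for all $j\le T$, which forces $T=\infty$.

Since $D^2u_j$ is bounded, the mean step is $O(A_jW_j^{k+2})$, which is summable for $\gamma>0$. The martingale part converges almost surely in $L^2$ of the torus, because $\sum A_j^2<\infty$. With the uniform Hölder bound, this gives $C^1$ convergence to a map with $|Df-I|\le\varepsilon$. That map is a diffeomorphism, and (c) follows.

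***Step 6. The proof of (a).*** Fix $s_0\in(2,s_1)$ close to $s_1$, with $s_0\ne3+k/2$. By Step 5 we may confine ourselves to patches with $T=\infty$ and $\sup_j\|u_j\|_{C^{s_0}}<\infty$. From now on, implied constants may depend on the patch and the run, except for those multiplying $\varepsilon$. We have

$$b_j(\lambda)\lesssim\lambda^{-s_0},\qquad\varepsilon_j(\lambda)\lesssim\lambda^{1-s_0}.\tag{13}$$

It remains to treat $\gamma<2\beta$. Fix $2<s<s_*$, $N>s$ and a small $\eta>0$. Put
$$\theta_j=(A_jW_j^{k+2})^{1/2}\asymp j^{-(1+\gamma)/2}\asymp W_j^{s_1+k/2},\qquad E_j(\lambda)=\lambda^{-s}+j^\eta\theta_j\lambda^{k/2}.$$
Let $X$ now be the supremum of $b_j(\lambda)/E_j(\lambda)$ up to a finite horizon. We need four estimates.

First, for large $\lambda$ and $n_0\le j\le r$,

$$e^{-c\Delta(j,r)/2}E_j(\lambda)\le CE_r(\lambda).\tag{14}$$

Indeed $id_i\asymp\min(i^{2\beta-\gamma},i^{-\gamma}\lambda^2)$. So long as $i^\gamma$ is at most a small multiple of $\lambda^2$, this is large, and the damping outruns the decay of $\theta_i$. That covers all times if $\gamma\le0$. If $\gamma>0$, then $\theta_i\lambda^{k/2}\asymp\lambda^{-s_*}$ at $i\asymp\lambda^{2/\gamma}$. From that time on $E_i\asymp\lambda^{-s}$, provided $\eta$ is small.

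Second, the second bound in (8) and the first in (9) give $\nu_j\lesssim\theta_j\lambda^{k/2}$. Since $\lambda\le j^K$, we have $(j\lambda)^\delta\nu_j\lesssim E_j(\lambda)$ for small $\delta$.

Third, by (13) the terms of $H_j$ with $\lambda'>1/W_j$ sum to $O(W_j^{2s_0-1})$. The others are at most a constant times $XW_j^2\lambda'^{\,3-s_0}E_j(\lambda')$. These form two geometric series, which we bound by their end terms; the series coming from $\lambda'^{-s}$ is decreasing. The result is

$$A_jW_j^kH_j\lesssim X\lambda^{-1}d_jE_j(\lambda)+(1+X)\,\Xi_j,\qquad\Xi_j=j^\eta A_jW_j^{k+2s_0-1}.\tag{15}$$

Fourth, we claim that

$$\Xi_j\lesssim j^{-c}(d_j+1/j)E_j(\lambda).\tag{16}$$

By the choice of $s_0$ and $\eta$, the quantity $\Xi_j$ exceeds $A_j^2W_j^{k+1}$ by an arbitrarily small power of $j$. The assumption $\alpha>3/5$ gives $\alpha>(k+4)(1-\alpha)/(k+2)$.

If $\gamma\le0$, then $\beta\le(1-\alpha)/(k+2)$, and so $\alpha>(k+4)\beta$. Hence $\Xi_j\lesssim j^{-c}A_jW_j^{k+2}\theta_j\lesssim j^{-c}d_jE_j$.

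If $\gamma>0$, then $\tau=1-\alpha-k\beta$ is less than $2(1-\alpha)/(k+2)$. Therefore
$$2\alpha+(k+1)\beta-1-\gamma s_*/2=\alpha/2-(1+k/4)\tau>0,$$
and so

$$\Xi_j\lesssim j^{-1-\gamma s_*/2-c}.\tag{17}$$

Also $E_j(\lambda)\gtrsim j^{-\gamma s_*/2}$, by its first term if $\lambda\le j^{\gamma/2}$ and by its second otherwise. This proves (16).

Substituting these estimates in (11), we find
$$b_r(\lambda)/E_r(\lambda)\le C\varepsilon X+C'\lambda^{-c}(1+X)+C'.$$
As before, if $\varepsilon$ is small then $X$ is bounded independently of the horizon. Let $r\to\infty$ and write $u=\lim u_r$. We obtain $\rho^m|P_\lambda u|\lesssim\lambda^{-s}$, and since $s<s_*$ was arbitrary, (a) follows.

***Step 7. The proof of (b).*** Let $\gamma>0$. We shall show that a smoother limit would require the state at time $n$ to predict the noise arriving after time $n$.

Suppose that $f$ is $C^{s'}$ near a regular point, for some rational $s'>s_*$. Take a patch as in Step 6, so small that $u\in C^{s'}$, with $s>s_*-1/2$ and $N>s_*+1$. Put $r_\lambda=\lambda^{1/\min(\beta,\gamma/2)}$. Then

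$$\sum_{j\ge r_\lambda}A_jW_j^kH_j\lesssim\lambda^{-s_*-c}.\tag{18}$$

Indeed $\sum_{j\ge r_\lambda}d_j\lesssim1$. If $\gamma<2\beta$, then (18) follows from (15) and (17), since $E_j\asymp\lambda^{-s}$ at these times. If $\gamma\ge2\beta$, then (13) gives $H_j\lesssim\mu_j(\lambda)\lambda^{1-2s_0}$, and $2s_0-1>s_*$.

For a small $\kappa>0$, put
$$n=\lceil r_\lambda\lambda^\kappa\rceil,\qquad\sigma=n^{-1/2-\gamma}\lambda^{1+k/2}\asymp\lambda^{-s_*-\kappa(1/2+\gamma)}.$$
Choose $\kappa$ so that $\lambda^{-s'}$, $\lambda^{-N}$ and the right side of (18) are $o(\sigma)$ as $\lambda\to\infty$. We have
$$\Delta(n,\infty)\lesssim\lambda^{-\kappa\gamma},\qquad W_n\lambda\to0,\qquad n\ge\lambda^k.$$

For large $\lambda$ and $j\ge n$, the weights are all comparable, $l_j=j$, and (8) gives $\nu_j\lesssim j^{-1/2-\gamma}\lambda^{1+k/2}$. By (10), every tail $\sum_{i\ge j}z_i$ with $j\ge n$ has norm $O((n\lambda)^\delta\sigma)$.

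Let $Y(\lambda')=\sup_{j\ge n}b_j(\lambda')$. The estimates just made apply to any $\lambda'$ within a fixed ratio of $\lambda$. Summing (5) from $j$ to infinity, and using $u\in C^{s'}$, gives
$$Y(\lambda')\lesssim(n\lambda)^\delta\sigma+\lambda^{-\kappa\gamma}\max_{\lambda'/C\le\lambda''\le C\lambda'}Y(\lambda'').$$
Since $Y\lesssim1$, a fixed number of iterations yields $Y(\lambda')\lesssim(n\lambda)^\delta\sigma$. The total drift in (5) after time $n$ is therefore $O(\lambda^{-\kappa\gamma}(n\lambda)^\delta\sigma)+o(\sigma)$, which is $o(\sigma)$ for small $\delta$. At the centre $x_0$ of $B$ we conclude that

$$v_n(x_0)+Z=o(\sigma),\qquad\text{where }Z=\sum_{j\ge n}z_j(x_0).\tag{19}$$

It remains to show that this has probability zero. Fix an integer $C_0$, and stop at $T$ or when $\|u_j\|_{C^2}$ first exceeds $C_0$. From the stopping time on, replace $z_j(x_0)$ by a fixed vector of length $A_jW_j^{k+2}\lambda^{1+k/2}$ times an independent random sign. Each run under consideration is left unchanged for some $C_0$, so it suffices to treat the modified sums. The constants below are not random.

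Let $\psi_\lambda$ be the kernel of $P_\lambda$, and let $\Sigma=\int h(z)zz^{\mathsf T}dz$, which is positive definite. For $j\ge n$ and before stopping, Taylor's formula gives, uniformly as $\lambda\to\infty$,
$$\Gamma_j(x_0,y)=A_jW_j^{k+2}\Big[D\varphi_j(y)\,\Sigma\,\nabla\psi_\lambda(x_0-y)+o(\lambda^{k+1})(1+\lambda|x_0-y|)^{-k-1}\Big].$$

The density of the winner is bounded above and below on $2B$. So the conditional second moment of $\Gamma_j(x_0,y_j)$ is comparable to $A_j^2W_j^{2k+4}\lambda^{k+2}$, while its conditional mean is only $O(A_jW_j^{k+2}\lambda)$. The conditional variances of the terms of $Z$ thus sum to a quantity comparable to $\sigma^2$. Each term is $O(\sigma(\lambda^k/n)^{1/2})=O(\sigma)$.

Write $\mathcal F_n$ for the history before step $n$. Using Freedman's inequality for the fourth moment, we have
$$\mathbb E[Z\mid\mathcal F_n]=0,\qquad\mathbb E[|Z|^2\mid\mathcal F_n]\asymp\sigma^2,\qquad\mathbb E[|Z|^4\mid\mathcal F_n]\lesssim\sigma^4.$$
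Since $v_n(x_0)$ is $\mathcal F_n$-measurable, the Paley–Zygmund inequality gives a constant $c_0>0$ such that, for all sufficiently large $\lambda$,
$$\mathbb P\big(|v_n(x_0)+Z|\ge c_0\sigma\ \big|\ \mathcal F_n\big)\ge c_0.$$

The event that $|v_n(x_0)+Z|\ge c_0\sigma$ for infinitely many $\lambda$ therefore has conditional probability at least $c_0$ given any $\mathcal F_j$. By Lévy's zero–one law it has probability 1. This excludes (19) and proves (b). ∎

**Remark.** Suppose that $\gamma>0$, and that $f_r\to f$ uniformly and in $C^1$ on compact subsets of the open cube, where $f:\mathbb I^k\to M$ is smooth. If $f$ had rank $k$ anywhere, its image would have positive measure. The critical values, $f(\partial\mathbb I^k)$ and $\partial M$ are null sets, so there would be a regular point, contrary to (b). Thus, with probability 1, a smooth limit in this sense has rank less than $k$ everywhere. For these schedules and this mode of convergence, the smooth immersion described in [1] almost surely does not occur.

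**Remark.** Within the range (2), the limit is $C^\infty$ at its regular points if and only if $\sum A_rW_r^{k+2}=\infty$. This is much more demanding than the condition $\sum A_r=\infty$ for a fixed neighbourhood. It fails for the gain $1/r$ whatever the value of $\beta$. For $\alpha<1$ it means that reducing the width to $W$ takes at least of the order of $W^{-(k+2)/(1-\alpha)}$ presentations.

## 4. Summary and conclusions

We have found the exact Hölder exponent of the limit of the continuous Kohonen process at its regular points, for uniform data on a flat manifold and the schedules (2). The exponent depends on the dimension and the two rates of decrease, and not on the initial map or the shape of the collar. When it is finite, no theorem covering these schedules can promise more derivatives, and the example on the torus shows that the bound is reached.

Parts (a) and (b) of the Proposition are conditional on convergence, as is the result of [1]. We have proved convergence only on the torus, from the identity, with $\gamma>0$ and a late start. We have not treated curved manifolds, non-uniform densities, or limits which are merely uniform. The restriction $\alpha>3/5$, in place of $\alpha>1/2$, enters only in (16) and (17), and we do not know whether it is necessary.
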